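# Order-Optimal Logarithmic Regret for Affectance-based Downlink Transmission Coordination in Ultra-Dense mmWave Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A coordinator of $N$ base stations with $M$ beams each decides which stations transmit in every slot, without knowing their mutual interference. In the model of Kim *et al.*, a link succeeds if its mean aggregate affectance is at most one, and every active link reports a noisy affectance for each other active station. Their regret bound is of order $\Delta_{\max}N^4M^2\zeta_{\min}^{-2}\ln T$, where $\Delta_{\max}$ is the largest loss in a slot and $\zeta_{\min}$ is a gap parameter. Suppose that at most $K$ links can succeed together and that every overloaded link exceeds the threshold by at least $\gamma$, and let $r=\min\{K,1+\lfloor1/\gamma\rfloor\}$. We give a policy that knows only $N$ and $M$, solves its scheduling problems exactly, and has regret $O(N^2M^2\gamma^{-2}\ln(NMT))$ for every beam sequence. For independent uniform beams, the same policy has regret $O(KM(M+r)\gamma^{-2}\ln T)$ plus a term independent of $T$. Its leading term thus does not depend on the number of base stations. For $16\le K\le N$ and $\gamma\le1/4$, and with $M\ge2$ in the first case, both coefficients of $\ln T$ are optimal in the worst case up to absolute constants.**

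***Index Terms*—Millimeter-wave network, downlink coordination, affectance, combinatorial bandit, regret lower bound.**

## I. Introduction

Directional transmission allows many millimeter-wave (mmWave) base stations (BSs) to share a channel. In a dense deployment, however, a user equipment (UE) often lies in the beams of several neighboring BSs, and some of them must stay silent. The interference depends on fading and on UE locations, so the coordinator has to learn it while serving traffic.

Kim *et al.* [1] formulated this task as a multi-armed bandit (MAB) problem. Its unknowns are the $N(N-1)M^2$ mean affectances between the beams of different BSs. Their main learning guarantee, (12)–(13) in [1], bounds the number of successful transmissions lost in $T$ slots by

$$
\Delta_{\max}N(N-1)M^2\left(\frac{(N(N-1)+1)\ln T}{\zeta_{\min}^2}+1+\frac{\pi^2}{3}N\right).\tag{1}
$$

Here $\Delta_{\max}$ is the largest loss in a slot, and $\zeta_{\min}$ is an estimation error small enough to leave the success indicators unchanged. The factor $N^4$ is costly in an ultra-dense network. Indeed, in the simulations of [1], the number of successful links levels off as $N$ grows.

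In this paper, we determine the worst-case order of the coefficient of $\ln T$. Let $K$ bound the number of simultaneous successes, let $\gamma$ be a lower bound on the excess load of an overloaded link, and let $r=\min\{K,1+\lfloor1/\gamma\rfloor\}$. As in the analysis of [1], all active links report their measurements and the scheduling problem of each slot is solved exactly.

The main contributions are as follows:

- For arbitrary beam sequences, we prove a regret bound of $O(N^2M^2\gamma^{-2}\ln(NMT))$. This removes a factor of order $\Delta_{\max}N^2$ from the leading term of (1).
- For independent and roughly uniform beams, the same policy has leading term $O(KM(M+r)\gamma^{-2}\ln T)$. The number of BSs enters only an additive term, of order $N^2M^2\gamma^{-2}\ln(NM/\gamma)$. The policy does not know $K$, $\gamma$, $T$, or how the beams are generated.
- We prove matching lower bounds on both coefficients for $16\le K\le N$ and $\gamma\le1/4$, with $M\ge2$ for arbitrary beams. In this range, we also show that the optimal coefficient for independent uniform beams becomes $\Theta(KM^2/\gamma^2)$ when the measurements of each UE are known to be independent.

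Section II reviews earlier work, and Section III defines the model. Section IV presents the policy and its guarantees. Section V gives the lower bounds, and Section VI concludes. The main proofs are in the appendices.

## II. Related Work

Table I compares our results with [1], the closest earlier work. We know of no previous lower bound for this model.

TABLE I
WORST-CASE COEFFICIENT OF $\ln T$ (LOWER BOUNDS HOLD IN THE RANGE OF THEOREM 2).

| Reference | Beams | Measurements in a slot | Coefficient |
|---|---|---|---|
| [1] | Given | May be dependent | $O(\Delta_{\max}N^4M^2/\zeta_{\min}^2)$ |
| Theorems 1(a), 2(a) | Arbitrary | May be dependent | $\Theta(N^2M^2/\gamma^2)$ |
| Theorems 1(b), 2(b) | Independent, uniform | May be dependent | $\Theta(KM(M+r)/\gamma^2)$ |
| Corollary 1(b), Theorem 2(c) | Independent, uniform | Independent | $\Theta(KM^2/\gamma^2)$ |

### A. Combinatorial Bandit-based Approaches

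The policy of [1] adapts that of Gai *et al.* [2]. For linear rewards, Kveton *et al.* [3] later obtained tight bounds, and Wang and Chen [4] treated smooth nonlinear rewards. Merlis and Mannor [5] and Liu *et al.* [6] used variance-sensitive confidence intervals. For dependent arms and a variance-weighted smoothness condition, the leading term in [6] is a sum over all unknown means, multiplied by the logarithm of the number observed at once. Our Lemma 2 combines the variance-sensitive idea with a charging argument in the style of [3], [4].

These theorems do not apply directly here, because the reward is discontinuous and changes with the beams. Moreover, a bound that pays $\ln T$ for every unknown mean has about $N^2M^2$ terms. Theorem 1(b) avoids this sum.

### B. Approaches for Unknown Constraints and Interference

Chen *et al.* [7] and Gangrade *et al.* [8] treat an action as feasible until the data refute it. For linear bandits over unknown polytopes, [8] bounds the regret, and the violations beyond a fixed precision, by $O(\ln^2T)$. Our ordinary slots follow the same optimistic principle.

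In wireless networks, Lelarge *et al.* [9] learn channel qualities under a known conflict graph, and Yang *et al.* [10] bound the number of passive observations needed to recover an unknown graph. Özyıldırım *et al.* [11] learn beams and rates from acknowledgements.

### C. Approaches Using Informative Actions

A poor action may be worth playing for the information it gives. This is the role of revealing actions in feedback graphs [12], and it explains why optimism can be suboptimal in linear bandits [13]. Here the informative action is to activate every BS, and we decide when to use it by a rent-or-buy rule. Our estimator is related to the classical device of splitting dependent variables into independent classes [14].

## III. Motivation and System Model

### A. Motivation

Activating all BSs loses at most $K$ successes, but it produces a measurement for every pair of BSs. We call such a slot a *sounding slot*. If the beams are varied enough, sounding slots teach the coordinator about all $N^2$ pairs in parallel.

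There are three difficulties. The required number of soundings depends on the unknown margin. Soundings may reveal little if the beam sequence is unfavorable. Finally, the measurements of one UE share its location and fading, so their errors need not average out. We address the first two by sounding only to pay off suspected failures, and the third by combining measurements from different slots.

### B. System Model

There are $N\ge3$ BSs, including the macro cell, with $M\ge1$ beams each. Write $[n]=\{1,\dots,n\}$. For $i\ne j$, the unknown *entry* $a_{i,j}(k,l)\in[0,1]$ is the mean affectance of BS $j$ using beam $l$ on link $i$ using beam $k$. As in [1], no geometric structure is imposed on the entries.

In slot $t$, the coordinator sees a beam vector $m(t)\in[M]^N$, which may depend on the past, and activates a set $S_t\subseteq[N]$. For all distinct $i,j\in S_t$, it receives a report $v_{i,j}(t)\in[0,1]$ with

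$$
\mathbb E[v_{i,j}(t)\mid\mathcal F_t]=a_{i,j}(m_i(t),m_j(t)).\tag{2}
$$

Here $\mathcal F_t$ contains the past, $m(t)$, and the coordinator's choices in slot $t$. Reports in the same slot may be arbitrarily dependent. As in the update rule (10) of [1], a link reports whether or not it succeeds.

The *load* of a set $S$ on link $i$ is

$$
w_i(S,m)=\sum_{j\in S\setminus\{i\}}a_{i,j}(m_i,m_j).
$$

A link $i\in S$ is *overloaded* in $S$ if $w_i(S,m)>1$, and it succeeds otherwise. Let $g(S,m)$ be the number of successful links, and let $g^*(m)=\max_Sg(S,m)$. Removing overloaded links harms no other link. Hence $g^*(m)$ is the largest size of a set without overloaded links. The regret is

$$
\mathcal R(T)=\mathbb E\sum_{t=1}^T\big[g^*(m(t))-g(S_t,m(t))\big].
$$

*Definition 1:* The network has *margin* $\gamma\in(0,1]$ if no load $w_i(S,m)$ lies in $(1,1+\gamma)$. It has *capacity at most* $K$, where $K\le N$ is an integer, if $g^*(m)\le K$ for all $m$. We put $r=\min\{K,1+\lfloor1/\gamma\rfloor\}$.

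Every network has a positive margin, and loads may equal one or lie just below it. In (32) of [1], lowering all entries of a row by $\zeta_{\min}$ changes no success indicator. When this holds for all schedules and beam vectors, $\zeta_{\min}$ is itself a margin. Also, $\Delta_{\max}$ is the largest value of $g^*$ among the beam vectors that occur, so it corresponds to $K$.

*Definition 2:* The beams are *$\kappa$-balanced*, where $\kappa\ge1$, if the following holds in every slot, conditionally on the past. Any three of the $N$ beams are independent, and each beam takes each value with probability between $1/(\kappa M)$ and $\kappa/M$.

Independent uniform beams are $1$-balanced. This includes fixed beams, for which $M=1$.

## IV. Sounding-aided Inter-cell Interference Management Scheme

### A. Structure of overloaded schedules

Fix $m$. A *core* of link $i$ is an inclusion-minimal set $J\subseteq[N]\setminus\{i\}$ with $w_i(J,m)>1$.

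*Proposition 1:* Every core $J$ of $i$ satisfies $1+\gamma\le w_i(J,m)\le2$, and $a_{i,j}(m_i,m_j)\ge\gamma$ for all $j\in J$. If $S$ contains an overloaded link, then some $i\in S$ has a core $J\subseteq S$ with $|J|\le r$.

*Proof:* The load of a core is at least $1+\gamma$, and deleting any member reduces it to at most one. Thus each member contributes at least $\gamma$, the load is at most two, and $(|J|-1)\gamma\le1$.

Now take a minimal subset $S'\subseteq S$ that contains a link $i$ overloaded in $S'$. Then $J=S'\setminus\{i\}$ is a core of $i$. By minimality, no link of $J$ is overloaded in $J$, so $|J|\le K$. ∎

### B. Block estimates

A *block* $B$ consists of a link $i$, its beam $k$, and between one and $M$ *members* $(j,l_j)$ with distinct $j\ne i$. Write $|B|$ for the number of members and $a(B)=\sum_j a_{i,j}(k,l_j)$. The block keeps one list of reports for each member.

A member $(j,l_j)$ is *present* in slot $t$ if $i,j\in S_t$, $m_i(t)=k$, and $m_j(t)=l_j$. In each slot, the coordinator draws a fresh uniformly random ordering of the BSs. In each block, only the first present member appends its report $v_{i,j}(t)$ to its list. A block therefore uses at most one report per slot. A block with one member records all reports of its entry.

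Let $n_B$ be the length of the shortest list of $B$ at the start of the current slot. Let $X_B(n)$ be the sum of the first $n$ items of all its lists. For a confidence level $L$, define

$$
\underline a(B;L)=\frac1{n_B}\Big(\sqrt{X_B(n_B)}-\sqrt L\Big)_+^2,\tag{3}
$$

with value zero if $n_B=0$. We use two levels,

$$
L_t(b)=3\ln t+3b\ln(NM),\qquad \ell(n)=3\ln(NMn).
$$

Given the current beams, they yield two estimates of the load on $i$.

- The *certified load* $\underline w_i(S)$ is the maximum of $\sum_B\underline a(B;L_t(|B|))$ over all partitions of $S\setminus\{i\}$ into blocks of link $i$.
- The *suspected load* $\widetilde w_i(S)$ is the sum of $\underline a(B;\ell(n_B))$ over the one-member blocks of link $i$ formed by $S\setminus\{i\}$.

A link $i\in S$ is *flagged* in $S$ if $\widetilde w_i(S)>1$. The level $\ell$ does not involve $t$, so a flag can be raised long before an overload is certified.

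### C. Policy design

**Algorithm 1** Optimistic coordination with sounding

1. Set $Q:=0$.
2. For $t=1,2,\dots$, observe $m(t)$ and do the following.
   - If $Q\le0$, the slot is *ordinary*. Let $S_t$ be a largest set such that $\underline w_i(S_t)\le1$ for all $i\in S_t$. Put $C_t:=S_t$, and add to $Q$ the number of links flagged in $S_t$.
   - If $Q>0$, the slot is a *sounding*. Put $S_t:=[N]$. Let $C_t$ be a largest set in which no link is flagged, and subtract the *price* $|C_t|$ from $Q$.
   - Draw the ordering, activate $S_t$, and update the lists.

The price estimates the loss caused by a sounding, so the loss from soundings is balanced against the flags. The type of a slot is fixed before its beams are seen. Soundings therefore sample the beam process without selection bias.

### D. Regret analysis

**Theorem 1:** Suppose that (2) holds and that the network has margin $\gamma$ and capacity at most $K$. Algorithm 1 satisfies the following for every $T\ge1$.

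(a) For every beam process,

$$
\mathcal R(T)\le780\,\frac{N^2M^2}{\gamma^2}\ln(NMT).\tag{4}
$$

(b) If the beams are $\kappa$-balanced, then also

$$
\mathcal R(T)\le816\,\kappa^3\frac{KM(M+r)}{\gamma^2}\ln T+24000\,\kappa^3\frac{N^2M^2}{\gamma^2}\ln\frac{NM}{\gamma}.\tag{5}
$$

The proof is in Appendix A, and the constants have not been optimized. For $\kappa=1$ and $K=\Delta_{\max}$, the leading term of (5) improves that of (1) by a factor of order at least $N^4/(1+r/M)$. The same proof covers four variants.

**Corollary 1:** Assume the setting of Theorem 1.

(a) If only one-member blocks are used, then (4) holds, and (5) holds with $M(M+r)$ replaced by $M^2r$.

(b) Suppose that the reports of each link are independent given $\mathcal F_t$. Allow blocks of every size, and let every present member append its report. Then (4) holds, and (5) holds with $M(M+r)$ replaced by $M^2$.

(c) Suppose that the beams are $\kappa$-balanced and that $K,\gamma,\kappa,T$ are known. A fixed initial run of soundings, followed only by ordinary slots, achieves

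$$
\mathcal R(T)=O\!\left(\kappa^3K\gamma^{-2}\big[M(M+r)\ln T+M^2r\ln(NM)\big]\right).
$$

(d) If all slots are ordinary, then (4) holds even when the margin condition is imposed only on pairs $(S,m)$ with $g(S,m)<g^*(m)$.

*Remark 1:* These are statistical guarantees. Algorithm 1 uses exhaustive search. The variant in Corollary 1(a) solves one instance of the offline problem (5) of [1] per slot, with estimated entries.

We do not use the $1-e^{-1}$ approximation factor stated in [1], which cannot hold in polynomial time for general entries unless P = NP. If the entries form the adjacency matrix of a graph, a set without overloaded links induces a subgraph of maximum degree at most one. Every independent set is such a set, and every such set contains an independent set of at least half its size. A constant factor would thus contradict the NP-hardness of approximating the maximum independent set within $N^{1-\varepsilon}$ [15].

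## V. Performance Limits

We now evaluate the policy against the best regret that any coordinator can guarantee.

**Theorem 2:** Let $16\le K\le N$, $0<\gamma\le1/4$, and $T\ge(NM/\gamma)^{16}$. Consider any policy, which may know these parameters and the beam process. In each of the following cases, some network with margin $\gamma$ and capacity at most $K$ forces the stated regret.

(a) For $M\ge2$ and a suitable fixed periodic beam sequence,

$$
\mathcal R(T)\ge2^{-14}N^2M^2\gamma^{-2}\ln T.
$$

(b) For beams that are uniform and independent across BSs and slots,

$$
\mathcal R(T)\ge2^{-14}KM(M+r)\gamma^{-2}\ln T.
$$

(c) For the beams in (b), with all reports conditionally independent,

$$
\mathcal R(T)\ge2^{-14}KM^2\gamma^{-2}\ln T.
$$

The proof is in Appendix B. In this parameter range, (4) is optimal up to an absolute constant at every stated horizon. For independent uniform beams, the leading terms in Theorem 1(b) and Corollary 1(b) are optimal up to absolute constants.

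The two beam models behave very differently. With arbitrary beams, the worst-case coefficient is quadratic in $N$ even when $K=16$. With independent uniform beams, it is bounded independently of $N$, and the term $KMr/\gamma^2$ is the cost of dependence among the reports of a UE.

## VI. Conclusion and Future Work

We determined the worst-case order of logarithmic regret in affectance-based coordination, for arbitrary and for independent uniform beams, in the range of Theorem 2. One policy attains both orders without knowing the margin, the capacity, or the beam process.

The second term of (5) can dominate until $T$ is very large. Corollary 1(c) reduces its dependence on $N$ to a logarithm when the parameters are known, but we have not determined its optimal size otherwise. Efficient scheduling under geometric assumptions, and models in which failed links cannot report, are also left open.

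## Appendix A: Upper Bound on the Regret

### A. Concentration

*Lemma 1:* Fix a block $B$, an integer $n\ge1$, and $L>0$. The probability that all lists of $B$ reach length $n$ and

$$
\big|\sqrt{X_B(n)}-\sqrt{n\,a(B)}\big|>\sqrt L\tag{6}
$$

is at most $2e^{-L}$.

*Proof:* Put $X=X_B(n)$ and $y=n\,a(B)$. If $y=0$, then $X=0$ almost surely, so assume $y>0$.

For $\xi>0$ and $v\in[0,1]$, convexity gives $\xi^v\le1+v(\xi-1)$. A report $v$ with conditional mean $a$ therefore satisfies $\mathbb E[\xi^ve^{-a(\xi-1)}\mid\mathcal F_t]\le1$. Multiply these factors over the first $n$ items of each list, as they arrive. Each slot contributes at most one factor, whose selection is $\mathcal F_t$-measurable. The product is thus a nonnegative supermartingale starting at one. Once all lists reach length $n$, it equals $\xi^Xe^{-y(\xi-1)}$.

For the upper deviation, take $z=(\sqrt y+\sqrt L)^2$. The lower deviation is possible only if $y>L$, and for it take $z=(\sqrt y-\sqrt L)^2$. Set $\xi=\sqrt{z/y}$. On the corresponding deviation event, $X\ln\xi\ge z\ln\xi\ge z(1-1/\xi)$. The logarithm of the product is then at least

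$$
z(1-1/\xi)-y(\xi-1)=(\sqrt z-\sqrt y)^2=L.
$$

By the maximal inequality for nonnegative supermartingales, each deviation has probability at most $e^{-L}$. ∎

Call $B$ *accurate at level $L$* if $n_B=0$ or (6) does not hold for $n=n_B$. For an accurate block, (3) gives

$$
\underline a(B;L)\le a(B),\qquad a(B)-\underline a(B;L)\le4\sqrt{a(B)L/n_B}\quad(n_B\ge1).\tag{7}
$$

The second inequality follows from $\underline a(B;L)\ge\big(\sqrt{a(B)}-2\sqrt{L/n_B}\big)_+^2$.

Slot $t$ is *good* if every block $B$ is accurate at level $L_t(|B|)$. Let $D$ be the number of slots up to $T$ that are not good. There are at most $(NM)^{b+1}/b!$ blocks of size $b$, and $n_B<t$. Slot $t$ therefore fails to be good with probability at most

$$
\sum_{b\ge1}\frac{(NM)^{b+1}}{b!}\cdot t\cdot\frac{2}{t^3(NM)^{3b}}\le\frac4{Nt^2}.
$$

An *activation* is a pair $(t,i)$ with $t\le T$ and $i\in S_t$. It is *misled* if, for some $j\in S_t\setminus\{i\}$, the one-member block $B$ of the current entry of $(i,j)$ is inaccurate at level $\ell(n_B)$. That entry is reported in slot $t$, so its count increases. Each combination of an entry and a count can thus mislead at most one activation.

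The number $U$ of misled activations consequently has mean at most $N^2M^2\sum_{n\ge1}2(NMn)^{-3}\le2.5/N$. In summary,

$$
\mathbb E[ND]\le7,\qquad\mathbb E[NU]\le3,\qquad\mathbb E[U]\le1.\tag{8}
$$

### B. Counting undetected overloads

For a given activation $(t,i)$, write $a_j=a_{i,j}(m_i(t),m_j(t))$, and let $n_j$ be the number of earlier reports of this entry.

*Lemma 2:* Let $L\ge1$, and let $\mathcal A$ be a set of activations. Suppose that each $(t,i)\in\mathcal A$ has a set $J\subseteq S_t\setminus\{i\}$ and numbers $\hat a_j\ge0$ such that

$$
\sum_{j\in J}a_j\ge1+\gamma,\qquad\sum_{j\in J}\hat a_j\le1,
$$

and, for every $j\in J$ with $n_j\ge1$,

$$
a_j-\hat a_j\le\max\Big\{\gamma a_j/4,\ 4\sqrt{a_jL/n_j}\Big\}.
$$

Then $|\mathcal A|\le130N(N-1)M^2L/\gamma^2$.

*Proof:* For each such activation, charge $(2/\gamma)(a_j-\hat a_j-\gamma a_j/4)_+$ to the entry of each $j\in J$. These charges total at least one, because

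$$
\sum_{j\in J}\big(a_j-\hat a_j-\gamma a_j/4\big)\ge(1-\gamma/4)(1+\gamma)-1\ge\gamma/2.
$$

An entry is charged only when it is reported, hence at most once for each value of its count. An entry of value zero receives no charge. An entry of value $a>0$ receives in total at most

$$
\frac2\gamma\left[1+\int_0^\infty\Big(4\sqrt{aL/s}-\frac{\gamma a}4\Big)_+ds\right]
=\frac2\gamma\Big(1+\frac{64L}\gamma\Big)\le\frac{130L}{\gamma^2}.
$$

Summing over the entries proves the lemma. ∎

We apply this lemma twice. First, let $W$ count the overloaded activations in good ordinary slots. Take $J=S_t\setminus\{i\}$, and let $\hat a_j$ be the one-member estimates at level $L_t(1)$. Their sum is at most $\underline w_i(S_t)\le1$. By (7),

$$
W\le390N(N-1)M^2\gamma^{-2}\ln(NMT).\tag{9}
$$

Second, let $V$ count the activations $(t,i)$, in slots of either type, that are not misled and for which $i\in C_t$ is overloaded but not flagged in $C_t$. Take a core $J\subseteq C_t$ of $i$, and let $\hat a_j$ be the one-member estimates at level $\ell(n_j)$. Their sum is at most one, and $a_j\ge\gamma$ by Proposition 1.

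Put $\Lambda=NM/\gamma\ge3$ and $n_0=768^2NM/\gamma^6$. If $n_j>n_0$, the inequality $\ln s\le\sqrt s$ gives $\ell(n_j)/n_j\le\gamma^3/256$. Then (7) gives $a_j-\hat a_j\le\sqrt{a_j\gamma^3}/4\le\gamma a_j/4$. If $n_j\le n_0$, then $\ell(n_j)\le6\ln768+18\ln\Lambda\le55\ln\Lambda$. Lemma 2 with $L=55\ln\Lambda$ yields

$$
V\le7150N^2M^2\gamma^{-2}\ln\Lambda.\tag{10}
$$

### C. Proof of Theorem 1(a)

Let $F$ be the total number of flags added to $Q$ up to slot $T$, and let $\Pi$ be the total price. The counter always satisfies $-N<Q\le N$, so $\Pi\le F+N$. Let $\widehat{\mathcal R}$ denote the regret before taking expectations.

In a good ordinary slot, certified loads do not exceed true loads. Hence $|S_t|\ge g^*(m(t))$, and the loss is at most the number of overloaded links in $S_t$.

In a sounding with no misled activation, suspected loads do not exceed true loads. Hence $|C_t|\ge g^*(m(t))$, and the loss is at most the price. Every other slot loses at most $N$. Therefore

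$$
\widehat{\mathcal R}\le W+F+ND+NU+N.\tag{11}
$$

A flagged activation that is not misled is overloaded, so $F\le W+ND+U$. By (8), we obtain $\mathcal R(T)\le2\,\mathbb E[W]+N+18$. Substituting (9) proves (4), since $N+18\le780NM^2\gamma^{-2}\ln(NMT)$. ∎

### D. Proof of Theorem 1(b)

Put $b=\min\{M,r\}$ and $c=\lceil r/M\rceil$. Any set of at most $r$ interferers splits into at most $c$ blocks of size at most $b$. Also, $cb\le2r$ and $M^2c\le M(M+r)$. Define

$$
L=L_T(b),\qquad n^*=\left\lceil\frac{33cL}{\gamma^2}\right\rceil,\qquad q=\frac1{2\kappa^3M^2},\qquad h=\left\lceil\frac{2n^*}q\right\rceil.
$$

Then $h\le136\kappa^3M^2cL/\gamma^2+1$.

*Step 1: $h$ soundings fill the lists.* Fix a member of a block of size at most $b$. Condition on a past for which the next slot is a sounding. The member is present with probability at least $(\kappa M)^{-2}$. Given its presence, the number $Y$ of other present members has mean at most $(b-1)\kappa/M\le\kappa$. By Jensen's inequality, it comes first with probability $\mathbb E[1/(1+Y)]\ge1/(2\kappa)$. Its list therefore grows with conditional probability at least $q$.

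Let $H_t$ count the soundings up to slot $t$, stopped at $h$. Let $I_t$ count the items that this list receives in those soundings. Then $2^{-I_t}e^{qH_t/2}$ is a supermartingale starting at one, so

$$
\mathbb P(H_T=h,\ I_T<n^*)\le2^{n^*}e^{-qh/2}\le(2/e)^{n^*}\le e^{-10L}.
$$

Blocks of size at most $b$ have at most $e(NM)^{b+1}$ lists altogether. Let $\mathcal E$ be the event that either $H_T<h$, or all these lists have at least $n^*$ items after the $h$-th sounding. A union bound gives $\mathbb P(\mathcal E^c)\le1/(NT)$.

*Step 2: later good ordinary slots have no overload.* Assume $\mathcal E$, and consider a good ordinary slot $t\le T$ after the $h$-th sounding. Suppose that $S_t$ contains an overloaded link. By Proposition 1, some $i\in S_t$ has a core $J\subseteq S_t$ with $|J|\le r$ and load in $[1+\gamma,2]$.

Split $J$ into at most $c$ blocks of size at most $b$. All block estimates are nonnegative, so (7) and the Cauchy–Schwarz inequality give

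$$
\underline w_i(S_t)\ge1+\gamma-4\sqrt{\frac L{n^*}}\sum_B\sqrt{a(B)}\ge1+\gamma-4\sqrt{\frac{2cL}{n^*}}>1.
$$

This contradicts the choice of $S_t$.

*Step 3: there are few flags.* The price of a sounding equals $g(C_t,m(t))\le K$ plus the number of links overloaded in $C_t$. None of those links is flagged in $C_t$, so each is counted by $V$ or by $U$. The first $H_T$ soundings thus have total price at most $Kh+V+U$.

Since $Q\le N$, at most $Kh+V+U+N$ flags are added up to the $h$-th sounding, or up to slot $T$ if that comes first. On $\mathcal E$, Step 2 shows that every later flag occurs in a slot that is not good or belongs to a misled activation. Hence, on $\mathcal E$,

$$
F\le Kh+V+2U+ND+N.
$$

An overloaded activation in an ordinary slot is flagged, misled, or counted by $V$. Thus $W\le F+U+V$, and (11) gives, on $\mathcal E$,

$$
\widehat{\mathcal R}\le2Kh+3V+5U+NU+3ND+3N.
$$

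The event $\mathcal E^c$ adds at most one to the expected regret. By (8) and (10),

$$
\mathcal R(T)\le\frac{816\kappa^3KM^2c}{\gamma^2}\big(\ln T+b\ln(NM)\big)+\frac{21450N^2M^2}{\gamma^2}\ln\Lambda+5N+30.\tag{12}
$$

Finally, $M^2c\le M(M+r)$ and $Kcb\le2N^2$, which prove (5). ∎

### E. Proof of Corollary 1

For (a), the proof above applies with $b=1$ and $c=r$.

For (b), conditional independence preserves the supermartingale in Lemma 1 when several reports are used in one slot. The bounds (8) already allow blocks of all sizes. In Step 1, a list now grows whenever its member is present, which has probability at least $(\kappa M)^{-2}\ge q$. Thus (12) holds with $b=r$ and $c=1$.

For (c), make the first $h$ slots soundings. They lose at most $Kh$. By Steps 1 and 2, the remaining slots lose at most $\mathbb E[ND]+1\le8$ in expectation.

For (d), a good slot with positive loss uses a suboptimal set, so each of its overloaded links has load at least $1+\gamma$. The bound (9) applies to these activations, and the other slots lose at most $ND$. ∎

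## Appendix B: Lower Bound on the Regret

### A. Change of measure

We use the method of Lai and Robbins [16] with the Bretagnolle–Huber inequality [17, Theorem 14.2]. The latter states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for all probability measures $P,P'$ and events $A$.

Consider a base network and a finite family of alternatives $\theta\in\Theta$, with a common beam process that does not depend on the actions or reports. Each $\theta$ has a set of *favorable* beam vectors. Whether a slot *probes* $\theta$ is determined by $(m(t),S_t)$. Assume the following for some $\beta,\rho>0$.

- (C1) In the base network, the loss in a slot is at least half the number of alternatives it probes.
- (C2) The divergence from the base law of a slot's reports to their law under $\theta$ is at most $\beta$ if the slot probes $\theta$, and zero otherwise.
- (C3) Under $\theta$, a favorable slot that does not probe $\theta$ loses at least one.
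- (C4) With probability at least $1-4/(\rho T)$, at least $\rho T/2$ slots are favorable for $\theta$.

*Lemma 3:* If $T\ge(32/\rho)^4$, then the largest regret $\mathcal R^\dagger$ of a policy on these networks satisfies

$$
\mathcal R^\dagger\ge\min\Big\{\sqrt T,\ \frac{|\Theta|}{8\beta}\ln T\Big\}.
$$

*Proof:* Use the subscript $0$ for the base network. Let $Z_\theta$ count the slots that probe $\theta$, and let $A=\{Z_\theta\ge\rho T/4\}$. By (C1), $\mathcal R_0\ge(\rho T/8)\mathbb P_0(A)$. By (C3) and (C4), $\mathcal R_\theta\ge(\rho T/4)\mathbb P_\theta(A^c)-1$.

The chain rule and (C2) bound the divergence between the laws of the observed histories by $\beta\,\mathbb E_0[Z_\theta]$. Hence

$$
3\mathcal R^\dagger+1\ge2\mathcal R_0+\mathcal R_\theta+1\ge\frac{\rho T}8e^{-\beta\mathbb E_0[Z_\theta]}.
$$

If $\mathcal R^\dagger\le\sqrt T$, this gives $\beta\,\mathbb E_0[Z_\theta]\ge\ln(\rho\sqrt T/32)\ge\frac14\ln T$. By (C1), $\mathcal R_0\ge\frac12\sum_\theta\mathbb E_0[Z_\theta]$, which proves the claim. ∎

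All constructions below have $1/\rho\le\max\{M^4,N^2M^2\}$. Since $\Lambda=NM/\gamma\ge64M$ and $\Lambda\ge4NM$, the assumption $T\ge\Lambda^{16}$ implies $T\ge(32/\rho)^4$. It also implies $\sqrt T\ge\Lambda^2\ln T$, which exceeds each bound in Theorem 2. It therefore suffices to bound $|\Theta|/(8\beta)$ from below.

For Bernoulli laws, we use $\mathrm{kl}(s,s')\le(s-s')^2/(s'(1-s'))$.

### B. A network in which probing is costly

Let $G\ge1$ and $d\ge2$, and let $\alpha_1,\dots,\alpha_d$ be positive weights with sum $1+\gamma$. The *gadget* has BSs $x_s,y_s,p_s,p'_s$ for $s\in[G]$, and $u_j,u'_j$ for $j\in[d]$. All other BSs are *spare*. The only nonzero affectances are the following.

- BS $u_j$ has affectance $\alpha_j$ on every $x_s$, and $u'_j$ has affectance $\alpha_j$ on every $y_s$.
- Each of $x_s,y_s,p'_s$ has affectance one on $p_s$.
- Any two $x$-BSs have affectance one on each other. So do any two $y$-BSs and any two spare BSs.

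Let $g_0=2d+2G+\min\{2,\text{number of spare BSs}\}$. A schedule *touches* $s$ if it contains $x_s$ or $y_s$.

*Lemma 4:* The optimal reward is $g_0$, and a schedule that touches $z$ indices has reward at most $g_0-z$. Suppose that, for one $s$, the weights on $x_s$ and the weights on $y_s$ are each changed to have sum one. Then every schedule that does not touch $s$ loses at least one.

*Proof:* The $x$-BSs and $u$-BSs together have at most $d$ successes. To see this, note that if no $u_j$ is active, at most two $x$-links succeed. If some $u_j$ is active, an $x$-link succeeds only when it is the sole active $x$-link and some other $u$-BS is silent. The same bound holds for the $y$-BSs and $u'$-BSs.

At most two spare links succeed. The pair $p_s,p'_s$ has at most two successes, and at most one if $s$ is touched. This proves the bound $g_0-z$. The value $g_0$ is attained by activating all $u_j,u'_j,p_s,p'_s$ and up to two spare BSs.

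After the change, adding $x_s$ and $y_s$ to this schedule gains two successes and loses only $p_s$. The new optimum is at least $g_0+1$. Schedules that do not touch $s$ keep their old rewards. ∎

We will use the following fact about margins. If all nonzero entries belong to $\{\frac12,\frac12+\gamma,1\}$, the network has margin $\gamma$. Indeed, a load above one has at least two nonzero terms. It is at least $1+\gamma$ if one of them is $\frac12+\gamma$, and at least $\frac32$ otherwise.

### C. Proof of Theorem 2(c)

Use the gadget for every beam vector, with $G=\lfloor K/8\rfloor$, $d=2$, and weights $(\frac12+\gamma,\frac12)$. The reports of $u_1$ on $x_s$ and of $u'_1$ on $y_s$ are independent Bernoulli variables. All other reports are deterministic.

For $\theta=(s,k,l)\in[G]\times[M]^2$, change $a_{x_s,u_1}(k,l)$ and $a_{y_s,u'_1}(k,l)$ to $\frac12$. All these networks have margin $\gamma$. An alternative changes the loads of only two links, so every reward is at most

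$$
g_0+2\le2G+2d+4\le4G+2d\le K.\tag{13}
$$

This also shows that the gadget fits among the $N$ BSs.

A slot probes $\theta$ if $x_s$ is active and $(m_{x_s},m_{u_1})=(k,l)$, or if $y_s$ is active and $(m_{y_s},m_{u'_1})=(k,l)$. A beam vector is favorable if both beam pairs equal $(k,l)$.

Each touched index accounts for at most two probed alternatives. Lemma 4 therefore gives (C1) and (C3). Condition (C2) holds with $\beta=8\gamma^2$, and Chebyshev's inequality gives (C4) with $\rho=M^{-4}$. Since $G\ge K/16$,

$$
|\Theta|/(8\beta)\ge2^{-10}KM^2/\gamma^2.\tag{14}
$$

This proves (c). ∎

### D. Proof of Theorem 2(b)

Use the gadget for every beam vector, with

$$
G=\lfloor K/8\rfloor,\qquad d=\min\{\lfloor K/4\rfloor,\lfloor1/\gamma\rfloor\},\qquad\alpha_j=(1+\gamma)/d.
$$

Then $d\ge4$ and $d\ge r/8$, and (13) again holds.

In each slot, draw one Bernoulli variable of mean $(1+\gamma)/d$ for each $x_s$. Use it as the report of every active $u_j$ on $x_s$. Do the same for each $y_s$ and the $u'_j$. These variables are independent, and all other reports are deterministic.

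For $\theta=(s,k)\in[G]\times[M]$, change the mean for $x_s$ to $1/d$ whenever $x_s$ uses beam $k$, and likewise for $y_s$.

In all these networks, a load is an integer plus a sum of at most $d$ equal weights. Each weight is at least $1/d\ge\gamma$. A sum of fewer than $d$ weights is at most one, and a sum of $d$ weights is $1$ or $1+\gamma$. Hence every network has margin $\gamma$.

A slot probes $\theta$ if $x_s$ or $y_s$ is active with beam $k$. A beam vector is favorable if both use beam $k$. As before, Lemma 4 gives (C1) and (C3), and (C4) holds with $\rho=M^{-2}$. The reports that differ under $\theta$ are functions of at most two Bernoulli variables. Their divergence is at most $2\gamma^2/(d-1)$, so (C2) holds with $\beta=4\gamma^2/d$. Thus

$$
|\Theta|/(8\beta)\ge2^{-12}KMr/\gamma^2.\tag{15}
$$

The larger of (14) and (15) is at least $2^{-13}KM(M+r)/\gamma^2$, which proves (b). ∎

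### E. Proof of Theorem 2(a)

Let $n_1=\lfloor N/4\rfloor-1\ge N/8$. Take $n_1$ BSs of each of four types $x,y,u_1,u'_1$. Such a BS is *asleep* on beam 1 and *awake* on every other beam. Four further BSs $u_2,u'_2,p,p'$ are always awake. Any remaining BSs are always asleep.

Awake BSs in different roles have the affectances of the gadget with $G=1$, $d=2$, and weights $(\frac12+\gamma,\frac12)$. Two awake BSs of the same type have affectance one on each other, as do two sleeping BSs. There is no affectance between an awake BS and a sleeping BS. Reports of entries equal to $\frac12+\gamma$ are independent Bernoulli variables, and the others are deterministic.

Let $\Theta=[n_1]^2\times\{2,\dots,M\}^2$. For $\theta=(s,z,k,l)$, define a beam vector $m^\theta$ as follows. The $s$-th BSs of types $x$ and $y$ use beam $k$, the $z$-th BSs of types $u_1$ and $u'_1$ use beam $l$, and all others use beam 1. The beam sequence cycles through these vectors.

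Alternative $\theta$ lowers the two Bernoulli means that occur under $m^\theta$ from $\frac12+\gamma$ to $\frac12$. Those entries occur under no other vector in the cycle.

All these networks have margin $\gamma$. For any beam vector, at most two awake links of each type succeed, and at most two sleeping links succeed. The capacity is therefore at most $8+2+4\le K$.

The only favorable vector for $\theta$ is $m^\theta$. A slot probes $\theta$ if it has this vector and activates the awake $x$-BS or the awake $y$-BS. Under $m^\theta$, the network is exactly a gadget with $G=1$ whose spare BSs are the sleeping ones. Lemma 4 gives (C1) and (C3), and (C2) holds with $\beta=8\gamma^2$. Each vector occurs at least $T/(2|\Theta|)$ times, so (C4) holds with $\rho=1/|\Theta|$. Finally,

$$
\frac{|\Theta|}{8\beta}=\frac{n_1^2(M-1)^2}{64\gamma^2}\ge2^{-14}\frac{N^2M^2}{\gamma^2}.
$$

This proves (a). ∎
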